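# Missing-Data Entropy Bounds for Hadamard and Normal Sign Matrices

Claude

*Autonomous unpublished manuscript*

## Abstract

A Hadamard matrix is a square matrix of signs with orthogonal rows. We prove that there are at most $2^{o(n^2)}$ Hadamard matrices of order $n$. The best earlier bound known to us is $2^{(1-c)n^2/2}$ for a small constant $c>0$. The same argument shows that a uniformly random sign matrix is normal with probability $2^{-(1/2+o(1))n^2}$, which proves a conjecture of Deneanu and Vu. Both counts persist when each defining equation may fail by $o(\sqrt n)$. We also prove that every Hadamard matrix is determined, with high probability, by an arbitrarily small fixed fraction of its entries retained at random, and we find the exact exponent of the failure probability. The proofs have a parallel in spectral estimation with missing data. Missing information creates product noise that destroys orthogonality, so a family of sign matrices that stays orthogonal has little information to miss.

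## 1 Introduction

A matrix $X\in\{\pm1\}^{n\times n}$ is Hadamard if $XX^\top=nI$ and normal if $XX^\top=X^\top X$. Each condition consists of about $n^2/2$ quadratic equations in $n^2$ signs, and neither count has been known to leading order in the exponent.

Linear algebra bounds the number of Hadamard matrices by $2^{n(n+1)/2}$. Ferber, Jain and Zhao (2022) lowered this to $2^{(1-c)n^2/2}$. They conjectured $2^{O(n\log n)}$ and posed the bound $2^{o(n^2)}$ as an open problem. Deneanu and Vu (2019) placed the probability of normality between $2^{-(0.5+o(1))n^2}$ and $2^{-(0.302+o(1))n^2}$. They conjectured that the lower bound, which comes from symmetric matrices, is sharp.

Our approach has a parallel in a statistical problem. Gjølbye et al. (2026) study partial least squares when entries of an orthogonal design, such as a Hadamard matrix, are deleted at random. They write the zero-filled design as information plus noise, and they split a cross-product into signal and product noise. The loss of orthogonality is measured by a coupling of two energy profiles. Recovery has a ceiling unless this coupling vanishes.

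An analogous coupling appears in our argument. Draw $X$ uniformly from the family to be counted and reveal a little about each row. The unrevealed parts of two rows create product noise, which puts a ceiling on the probability that the rows would be orthogonal if drawn independently. The actual rows are orthogonal and share only a bounded amount of information. Their coupling must therefore vanish, and this bounds their entropy. We obtain four results.

- **Gaussian product noise** (Proposition 3.2 and Theorem 3.4). Every law on the discrete cube splits, at small entropy cost, into pieces between which centered inner products are asymptotically Gaussian.
- **Hadamard matrices** (Theorem 3.6(i)). At most $2^{o(n^2)}$ sign matrices have a Gram matrix close to any prescribed one. This also bounds the number of strongly regular graphs.
- **Normal matrices** (Theorem 3.6(ii)). The Deneanu–Vu conjecture holds, and it extends to approximately normal matrices.
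- **Recovery at every retention** (Theorem 3.9). If each entry of a Hadamard matrix is kept with a fixed probability $\rho\in(0,1)$, a second Hadamard completion exists with probability $(1-\rho)^{(1+o(1))n}$.

The bound $2^{O(n\log n)}$ remains open. The recovery theorem concerns uniqueness and does not give an efficient algorithm.

## 2 Related work

**Counting sign matrices.** A subspace of dimension $k$ contains at most $2^k$ sign vectors (Odlyzko, 1988). Applied row by row, this gives the elementary bound for Hadamard matrices. Deneanu and Vu (2019) use rank estimates while exposing rows and columns together, and we expose normal matrices in the same order. Ferber et al. (2022) improve both exponents by small constants through new Halász-type inequalities. These arguments count all solutions of the linear equations imposed by the earlier rows. Ours also uses the equations among rows that have not yet been exposed.

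**Missing data.** From Gjølbye et al. (2026) we take the information-plus-noise form of a masked matrix. Its Gaussian counterpart and their use of a coupling to measure lost orthogonality have analogues in our proof. Their limit theorems concern a fixed design and are not invoked here. Kline (2019) efficiently recovers a Hadamard matrix after $O(n^2/\log n)$ random deletions. Our uniqueness theorem allows $(1-\rho)n^2$ deletions for every $\rho>0$. Ó Catháin and Wanless (2015) show that distinct Hadamard matrices differ in at least $n$ entries. Describing a sparse matrix by a random subsample, as in Appendix F, is a form of Maurey's empirical method (Pisier, 1981).

**Decompositions and inner products.** The telescoping of mutual information in Appendix E is the pinning argument of Montanari (2008) and Raghavendra and Tan (2012). Low-entropy decompositions into concentrated or weakly correlated laws appear in Austin (2018), Eldan (2020), and El Alaoui and Montanari (2022). We build ours from an envelope of an entropy functional, a device used for strong data processing inequalities by Anantharam et al. (2013). Chakrabarti and Regev (2012) prove anti-concentration of inner products for sets of nearly full entropy, and Jiang et al. (2020) study Gaussian limits for log-concave laws. Our application needs arbitrary laws on the cube, at any positive entropy rate.

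## 3 Theory of sign matrices with missing data

### 3.1 Problem setup

Write $H$, $I$ and $D$ for entropy, mutual information and relative entropy, all with natural logarithms. A law $\nu$ on $\{\pm1\}^d$ has mean $m_\nu$ and covariance $C_\nu$, with $\operatorname{Tr}C_\nu\le d$.

A **mask** with retention $\rho$ is an array $S$ of independent Bernoulli($\rho$) variables. For a fixed array $X$, the zero-filled array $S\odot X$ satisfies

$$\rho^{-1}S\odot X=\underbrace{X}_{\text{Information}}+\underbrace{E}_{\text{Noise}},\tag{1}$$

where the entries of $E$ are independent and centered, with $|E_{ij}|\le|X_{ij}|/\rho$.

An **$L$-list** is a family $A=(A_{ij})_{i\ne j}$ of nonempty sets of at most $L$ real numbers. An $n\times n$ matrix $G$ **$\varepsilon$-matches** $A$ if $\operatorname{dist}(G_{ij},A_{ij})\le\varepsilon\sqrt n$ for all but at most $\varepsilon n^2$ ordered pairs $i\ne j$. The scale $\sqrt n$ is the typical inner product of two random sign vectors.

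### 3.2 Decomposing an inner product

For a law $\nu$ on $\{\pm1\}^d$, let $\nu^\circ$ be the law of $S\odot x$, where $x\sim\nu$ and $S$ is an independent mask with retention $d^{-1/4}$.

**Definition 3.1 (Stable law).** Let $K\ge1$. The law $\nu$ is **$K$-stable** if every law $\mu\ll\nu$ satisfies

$$\frac{\|m_\mu-m_\nu\|^2}{2K}+d^{1/8}D(\mu^\circ\|\nu^\circ)\le D(\mu\|\nu).\tag{2}$$

The first term makes $\nu$ sub-Gaussian and gives $\|C_\nu\|_{\rm op}\le K$. The second says that a bounded reweighting of $\nu$ is almost invisible after masking.

**Proposition 3.2 (Stable decomposition).** *For every random vector $x\in\{\pm1\}^d$ and every $K\ge1$, there is a finitely valued random label $W$ such that each conditional law of $x$ given $W$ is $K$-stable and*

$$I(x;W)\le\frac d{2K}+d^{7/8}.$$

Now let $x\sim\nu$ and $y\sim\nu'$ be independent, with means $m$ and $m'$, and let $J$ be a $d\times d$ orthogonal matrix. Then

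$$x^\top Jy=\underbrace{x^\top Jm'+m^\top Jy-m^\top Jm'}_{\text{Terms in one vector}}+\underbrace{\sqrt d\,Z}_{\text{Product noise}},\qquad Z:=\frac{(x-m)^\top J(y-m')}{\sqrt d}.\tag{3}$$

### 3.3 The coupling and the ceiling

**Definition 3.3 (Covariance coupling).** The coupling of $\nu$ and $\nu'$ through $J$ is

$$\tau:=\frac1d\operatorname{Tr}\big(C_\nu JC_{\nu'}J^\top\big)=\mathbb E Z^2.$$

For $K$-stable laws, $0\le\tau\le K$.

**Theorem 3.4 (Gaussian product noise).** *Fix $K\ge1$, $z\in\mathbb C$ and $\varepsilon>0$. The following hold as $d\to\infty$, uniformly over $K$-stable laws $\nu,\nu'$ and orthogonal matrices $J$.*

*(i) Uniformly over complex functions $f,h$ of modulus at most $1$,*

$$\mathbb E\Big[f(x)h(y)\big(e^{zZ}-e^{\tau z^2/2}\big)\Big]\longrightarrow0.$$

*(ii) Uniformly over $a\in\mathbb R$,*

$$\mathbb P\big(|x^\top Jy-a|\le\varepsilon\sqrt d\big)\le\Big(\frac{e\,\varepsilon^2}{\varepsilon^2+\tau}\Big)^{1/2}+o(1).\tag{4}$$

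Part (i) says that the product noise is asymptotically Gaussian and that the other terms in (3) cannot cancel it. Part (ii) is the resulting ceiling. A dependent pair can exceed the ceiling only at a cost in mutual information, which leads to the next bound.

**Proposition 3.5 (Entropy under pairwise constraints).** *For all $\delta>0$, $B\ge0$ and $L\ge1$ there are $\varepsilon>0$ and $n_0$ with the following property. Let $p,d\ge n_0$. Let $J$ be a $d\times d$ diagonal sign matrix with $r$ negative entries, and let $A$ be an $L$-list. Suppose that jointly distributed vectors $x_1,\dots,x_p\in\{\pm1\}^d$ satisfy*

$$\operatorname*{avg}_{i\ne j}I(x_i;x_j)\le B,\qquad\operatorname*{avg}_{i\ne j}\mathbb P\big(\operatorname{dist}(x_i^\top Jx_j,A_{ij})>\varepsilon\sqrt d\big)\le\varepsilon.$$

*Then $\operatorname*{avg}_iH(x_i)\le r\log2+\delta d$.*

### 3.4 The counting theorem

**Theorem 3.6 (Gram matrices and commutators).** *For all $\delta>0$ and $L\ge1$ there are $\varepsilon>0$ and $n_0$ such that, for every $n\ge n_0$ and every $L$-list $A$:*

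*(i) at most $2^{\delta n^2}$ matrices $X\in\{\pm1\}^{n\times n}$ are such that $XX^\top$ $\varepsilon$-matches $A$;*

*(ii) at most $2^{(1/2+\delta)n^2}$ matrices $X\in\{\pm1\}^{n\times n}$ are such that $XX^\top-X^\top X$ $\varepsilon$-matches $A$.*

**Corollary 3.7 (Three counts).** *There are at most $2^{o(n^2)}$ Hadamard matrices of order $n$, and at most $2^{o(n^2)}$ strongly regular graphs on $n$ labeled vertices. A uniformly random $n\times n$ sign matrix is normal with probability $2^{-(1/2+o(1))n^2}$.*

**Origin of the exponents.** For Hadamard matrices the relevant form is positive definite, so $r=0$ and almost every exposed row carries entropy $o(n)$. For normal matrices it is a row inner product minus a column inner product. After $k$ rows and columns are exposed, this form has $r=n-k$ negative directions. The sum of these numbers is $n(n+1)/2$, the number of free entries of a symmetric matrix.

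### 3.5 Recovery at every retention

The global count excludes completions far from the true matrix. Nearby completions need a separate estimate, which comes from applying (1) to the difference of two Hadamard matrices.

**Proposition 3.8 (Local count).** *There are absolute constants $c_0,q_0>0$ with the following property. Let $X$ be Hadamard of order $n$, and let $N_s$ count the Hadamard matrices that differ from $X$ in exactly $s$ entries. Then $N_s=0$ for $1\le s<n$, and*

$$N_s\le\exp\big(c_0\,s\,(s/n^2)^{1/17}\big)\qquad\text{for }n\le s\le q_0n^2.$$

**Theorem 3.9 (Unique completion).** *Fix $\rho\in(0,1)$ and let $S$ be a mask with retention $\rho$. Uniformly over Hadamard matrices $X$ of order $n\to\infty$,*

$$\mathbb P\big(S\odot X'=S\odot X\text{ for some Hadamard }X'\ne X\big)=(1-\rho)^{(1+o(1))n}.$$

On the exponential scale, the failure probability equals that of losing a whole row. Real orthogonal matrices behave differently. They have $n(n-1)/2$ degrees of freedom, so a generic one is not determined at retention below $1/2$.

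For a square Hadamard design, Gjølbye et al. (2026) find that zero-filled partial least squares has design-side ceiling $\rho$. By Theorem 3.9, an estimator that knows the design is Hadamard and has unlimited computation can reconstruct it, and so avoids that ceiling.

### 3.6 Proof outline

We choose the label in Proposition 3.2 by maximizing an entropy functional over all decompositions, and (2) is the optimality condition. A masked vector can be processed into a Gaussian information-plus-noise observation. Stability then implies that $Z$ decouples from functions of $x$ and of $y$. A Cauchy–Schwarz inequality with four independent vectors shows that every limit of the moment generating function of $Z$ is free of complex zeros, and sub-Gaussian growth forces it to be Gaussian. A change of measure gives Proposition 3.5. The counts follow by exposing indices in random order, since the pairwise mutual informations telescope to $O(n)$.

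## 4 Conclusion

We proved that Hadamard matrices have entropy $o(n^2)$ and that normal sign matrices have the same leading entropy as symmetric ones. Both statements follow from one principle: the unrevealed parts of two sign vectors create Gaussian product noise, and a bounded amount of dependence cannot remove it. Combined with a local masking argument, this shows that a Hadamard matrix is identifiable at every positive retention. Appendix G lists the questions left open.

## A Notation and proof guide

Appendices B, C, D and E prove Proposition 3.2, Theorem 3.4, Proposition 3.5 and Theorem 3.6, in that order. Appendix F proves the two results of Section 3.5. We write $I_d$ for the identity matrix and $\|\cdot\|$ for the Euclidean norm of a vector or tensor.

Besides the chain rule and data processing, we use these standard facts.

- **Gibbs' principle.** $\log\mathbb E_\nu e^g=\max_{\mu\ll\nu}\{\mathbb E_\mu g-D(\mu\|\nu)\}$.
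- **Pinsker's inequality.** $\|P-Q\|_1\le\sqrt{2D(P\|Q)}$.
- **Change of measure.** $P(\mathcal E)\log(1/Q(\mathcal E))\le D(P\|Q)+\log2$ for every event $\mathcal E$.
- **Binary entropy.** A random sign with variance $s$ has entropy at most $\sqrt s\,\log2$.
- **Entire functions.** An entire function with no zeros and modulus at most $e^{c|z|^2}$ is the exponential of a polynomial of degree at most two.

## B The stable decomposition

*Proof of Proposition 3.2.* Let $S$ be a mask with retention $d^{-1/4}$. The vector $S\odot x$ determines $S$, so

$$\mathcal I(\nu):=H(\nu^\circ)-H(S)=H(S\odot x\mid S)\in[0,\,d^{3/4}\log2]\qquad(x\sim\nu).$$

On the simplex of laws on $\{\pm1\}^d$, define the continuous function

$$F(\nu):=H(\nu)+\frac{\|m_\nu\|^2}{2K}-d^{1/8}\mathcal I(\nu).$$

Let $\nu_0$ be the law of $x$. The convex hull of the graph of $F$ is compact. Hence there is a finite decomposition $\nu_0=\sum_wp_w\nu_w$, with all $p_w>0$, that maximizes $\sum_wp_wF(\nu_w)$ among all finite decompositions. Let $W$ be its label. Comparison with the trivial decomposition gives

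$$I(x;W)=H(\nu_0)-\sum_wp_wH(\nu_w)\le\frac d{2K}+d^{7/8}\log2.$$

It remains to check stability. Fix $\nu=\nu_w$ and $\mu\ll\nu$, and put $\nu^t:=\nu+t(\mu-\nu)$. For small $|t|$ this is a law with the same support as $\nu$, so $t\mapsto F(\nu^t)$ is differentiable at $0$. For small $t>0$,

$$\nu=\frac t{1+t}\,\mu+\frac1{1+t}\,\nu^{-t}.$$

This further splitting cannot increase the objective, so $tF(\mu)+F(\nu^{-t})\le(1+t)F(\nu)$. Dividing by $t$ and letting $t\downarrow0$ gives

$$F(\mu)-F(\nu)-\frac{\mathrm d}{\mathrm dt}F(\nu^t)\Big|_{t=0}\le0.$$

The three terms of $F$ contribute $-D(\mu\|\nu)$, $\|m_\mu-m_\nu\|^2/(2K)$ and $d^{1/8}D(\mu^\circ\|\nu^\circ)$ to the left side. This is (2). ∎

For a $K$-stable law, Gibbs' principle and (2) give, for every $\theta\in\mathbb R^d$,

$$\log\mathbb E_\nu e^{\langle\theta,x-m_\nu\rangle}\le\max_{b\in\mathbb R^d}\Big\{\langle\theta,b\rangle-\frac{\|b\|^2}{2K}\Big\}=\frac{K\|\theta\|^2}2.\tag{B.1}$$

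Expanding at $\theta=0$ gives $C_\nu\preceq KI_d$.

## C The product noise

*Proof of Theorem 3.4(i).* Take any sequence of triples $(\nu,\nu',J)$ with $d\to\infty$. It suffices to prove the claim along a subsequence. Put

$$u:=d^{-1/4}(x-m),\qquad v:=d^{-1/4}J(y-m'),\qquad\varphi_d(z):=\mathbb Ee^{zZ},$$

so that $Z=\langle u,v\rangle$. Both vectors have norm at most $2d^{1/4}$. By (B.1), for every real $t$ and every fixed $w$ with $\|w\|\le2d^{1/4}$,

$$\mathbb Ee^{t\langle u,w\rangle}\le e^{2Kt^2},\qquad\mathbb Ee^{t\langle v,w\rangle}\le e^{2Kt^2}.\tag{C.1}$$

By conditioning, these bounds also hold when $w$ is an independent copy of $u$ or $v$. In particular $|\varphi_d(z)|\le e^{2K|z|^2}$. By Montel's theorem we may assume that $\varphi_d$ converges locally uniformly to an entire function $\varphi$.

Let $\xi$ be a standard Gaussian vector in $\mathbb R^d$. For $t\in\mathbb C$ and $w\in\mathbb R^d$, put

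$$e_t(w):=\exp\big(t\langle\xi,w\rangle-t^2\|w\|^2/2\big).$$

Gaussian integration gives

$$\mathbb E_\xi\prod_ie_{t_i}(w_i)=\exp\Big(\sum_{i<j}t_it_j\langle w_i,w_j\rangle\Big).\tag{C.2}$$

**Step 1: from the mask to information plus Gaussian noise.** Let $\rho=d^{-1/4}$. The laws $\mathcal N(\rho,1)$ and $\mathcal N(-\rho,1)$ are at total variation distance $\mathbb P(|\mathcal N(0,1)|\le\rho)\le\rho$. Let $\pi_0$ be their normalized minimum. Then there are laws $\pi_{1}$ and $\pi_{-1}$ with

$$\mathcal N(\pm\rho,1)=(1-\rho)\pi_0+\rho\,\pi_{\pm1}.$$

Replace each coordinate $\sigma\in\{0,\pm1\}$ of $S\odot x$ by an independent sample from $\pi_\sigma$, and then subtract the fixed vector $\rho m$. Given $x$, the result has law $\mathcal N(u,I_d)$. Its density relative to $\mathcal N(0,I_d)$, evaluated at $\xi$, is $e_1(u)$.

Let $f$ be real, with $|f|\le1$ and $\mathbb Ef(x)=0$. The law $\mu=(1+f)\nu$ has $D(\mu\|\nu)\le\log2$, so (2) gives $D(\mu^\circ\|\nu^\circ)\le d^{-1/8}$. Apply the procedure above to $\mu^\circ$ and $\nu^\circ$. The two output densities differ by $G_f:=\mathbb E_x[f(x)e_1(u)]$. Data processing and Pinsker's inequality give

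$$\mathbb E_\xi|G_f|\le\sqrt2\,d^{-1/16}.$$

For independent copies $u_1,u_2,u_3$ of $u$, (C.2), Hölder's inequality and (C.1) give

$$\mathbb E_\xi|G_f|^3\le\mathbb E_\xi\big(\mathbb E_xe_1(u)\big)^3=\mathbb Ee^{\langle u_1,u_2\rangle+\langle u_1,u_3\rangle+\langle u_2,u_3\rangle}\le e^{18K}.$$

Hence $\mathbb E_\xi G_f^2\le(\mathbb E_\xi|G_f|\cdot\mathbb E_\xi|G_f|^3)^{1/2}\to0$. On the other hand, (C.2) gives

$$\mathbb E_\xi G_f^2=\mathbb E\big[f(x_1)f(x_2)e^{\langle u_1,u_2\rangle}\big]=\sum_{j\ge0}\frac1{j!}\big\|\mathbb E[f(x)u^{\otimes j}]\big\|^2.$$

Thus, for each fixed $j$ and uniformly in $f$,

$$\big\|\mathbb E[f(x)u^{\otimes j}]\big\|\longrightarrow0.\tag{C.3}$$

By linearity, (C.3) extends to centered complex functions of modulus at most $2$. It also holds for $y$ and $v$, because $J$ is orthogonal.

**Step 2: decoupling.** Let $|f|,|h|\le1$, and put $f_0=f-\mathbb Ef$ and $h_0=h-\mathbb Eh$. For each fixed $j$,

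$$\mathbb E[f_0hZ^j]=\big\langle\mathbb E[f_0u^{\otimes j}],\,\mathbb E[hv^{\otimes j}]\big\rangle\longrightarrow0.$$

Indeed, the first tensor tends to zero by (C.3). The squared norm of the second is at most $\mathbb E|\langle v_1,v_2\rangle|^j$, which is bounded by (C.1).

The terms $j>k$ of the exponential series contribute at most $2^{1-k}\mathbb Ee^{2|z||Z|}$, which tends to zero as $k\to\infty$ uniformly in $d$. Therefore $\mathbb E[f_0he^{zZ}]\to0$. By symmetry, $\mathbb E[h_0e^{zZ}]\to0$. With $R_z:=e^{zZ}-\varphi_d(z)$, we obtain

$$\mathbb E[fhR_z]=\mathbb E[f_0he^{zZ}]+\mathbb Ef\cdot\mathbb E[h_0e^{zZ}]\longrightarrow0,\tag{C.4}$$

uniformly in $f$ and $h$.

This extends to functions with $\|f\|_{L^4},\|h\|_{L^4}\le1$. Setting each to zero where its modulus exceeds $b$ changes $f(x)h(y)$ by at most $2/b$ in $L^2$, and $R_z$ is bounded in $L^2$ by (C.1). Letting $d\to\infty$ and then $b\to\infty$ gives, for each fixed $z$ and uniformly in $f,h$,

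$$|\mathbb E[fhR_z]|\le o(1)\,\|f\|_{L^4}\|h\|_{L^4}.\tag{C.5}$$

**Step 3: the limit has no zeros.** Suppose that $\varphi(\zeta)=0$. Choose $t\in\mathbb C$ with $t^2=\zeta$, and define a function of $\xi$ by

$$\Psi:=\mathbb E_{x,y}\big[e_t(u)\,e_{\bar t}(v)\big].$$

By (C.2) and Jensen's inequality, $\mathbb E_\xi\Psi=\varphi_d(|\zeta|)\ge1$. Hence $\mathbb E_\xi|\Psi|^2\ge1$.

Let $(u',v')$ be an independent copy of $(u,v)$. Apply (C.2) to $u,v,u',v'$ with coefficients $t,\bar t,\bar t,t$. This gives

$$\mathbb E_\xi|\Psi|^2=\mathbb E\Big[e^{\bar\zeta\langle u',v\rangle}\cdot e^{|\zeta|\langle u,\,u'+v\rangle}\cdot e^{|\zeta|\langle v',\,u'+v\rangle}\cdot e^{\zeta\langle u,v'\rangle}\Big].$$

Condition on $(u',v)$. The second factor is a function of $u$ and the third is a function of $v'$. By (C.1), their $L^4$ norms are bounded uniformly in $d$ and in $(u',v)$. The pair $(u,v')$ has the law of $(u,v)$. Thus (C.5) and $\varphi_d(\zeta)\to0$ show that the conditional expectation of the last three factors tends to zero uniformly. The first factor is bounded in $L^1$. Hence $\mathbb E_\xi|\Psi|^2\to0$, a contradiction.

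**Step 4: identification.** The entire function $\varphi$ has no zeros and satisfies $|\varphi(z)|\le e^{2K|z|^2}$. It is therefore the exponential of a polynomial of degree at most two. Since $\varphi_d(0)=1$, $\varphi_d'(0)=0$ and $\varphi_d''(0)=\tau$, the couplings converge to some $\tau_\infty$, and $\varphi(z)=e^{\tau_\infty z^2/2}$. So $\varphi_d(z)-e^{\tau z^2/2}\to0$, and (C.4) completes the proof. ∎

*Proof of Theorem 3.4(ii).* Put $V:=(x^\top Jy-a)/\sqrt d$. By (3), $V-Z$ is a real function of $x$ plus a real function of $y$. Part (i) with $z=it$ gives

$$|\mathbb Ee^{itV}|\le e^{-\tau t^2/2}+o(1)$$

for each real $t$, uniformly in $\nu,\nu',J$ and $a$. Let $g$ be an independent standard Gaussian scalar. By dominated convergence,

$$\mathbb P(|V|\le\varepsilon)\le\sqrt e\,\mathbb Ee^{-V^2/(2\varepsilon^2)}=\sqrt e\,\mathbb Ee^{igV/\varepsilon}\le\sqrt e\,\mathbb Ee^{-\tau g^2/(2\varepsilon^2)}+o(1).$$

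The last expectation equals $(1+\tau/\varepsilon^2)^{-1/2}$. ∎

## D The entropy bound

We first show that a small average coupling limits the entropy. The lemma is an approximate form of Odlyzko's bound.

**Lemma D.1.** *For every $\delta>0$ there is $c_\delta>0$ with the following property. Let $\nu_1,\dots,\nu_p$ be laws on $\{\pm1\}^d$ with average covariance $\bar C$. Let $J$ be a diagonal sign matrix with $r$ negative entries. Then*

$$\operatorname*{avg}_iH(\nu_i)\le r\log2+\delta d+c_\delta\operatorname{Tr}(\bar CJ\bar CJ).$$

*Proof.* Let $0<\gamma<\beta<1$. For one vector $x\sim\nu$ with covariance $C$, define the linear prediction errors

$$s_k:=\min\{a^\top Ca:\ a_k=1,\ a_l=0\text{ for }l>k\}\in[0,1].$$

The expected variance of coordinate $k$ given the earlier coordinates is at most $s_k$. The chain rule, the binary entropy bound and Jensen's inequality give $H(\nu)\le\log2\sum_k\sqrt{s_k}$.

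The same minima for $C+\gamma I_d$ are its Cholesky pivots, and they are at least $s_k+\gamma$. Hence $\prod_k(1+s_k/\gamma)\le\det(I_d+C/\gamma)$. This bounds the number of indices with $s_k>\beta$, and so

$$\frac{H(\nu)}{\log2}\le\sqrt\beta\,d+\frac{\log\det(I_d+C/\gamma)}{\log(\beta/\gamma)}.$$

By concavity of $\log\det$, the same bound holds for $\operatorname{avg}_iH(\nu_i)$ with $\bar C$ in place of $C$.

Let $P$ be the projection onto the span of the eigenvectors of $\bar C$ with eigenvalue at least $\gamma$, and let $\ell$ be its rank. An eigenvalue $\lambda\ge\gamma$ contributes at most $\log(1/\gamma)+\lambda$ to $\log\det(I_d+\bar C/\gamma)$. Every other eigenvalue contributes at most $\log2$. Since $\operatorname{Tr}\bar C\le d$ and $\ell\le d$,

$$\frac{\operatorname{avg}_iH(\nu_i)}{\log2}\le\ell+d\Big(\sqrt\beta+\frac{\log(1/\beta)+2}{\log(\beta/\gamma)}\Big).$$

Choose $\beta$ and then $\gamma$ so that the bracket is at most $\delta$.

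The range of $P$ meets the $+1$ eigenspace of $J$ in dimension at least $\ell-r$, and $PJP$ is the identity on this intersection. Using $\bar C\succeq\gamma P$ twice,

$$\operatorname{Tr}(\bar CJ\bar CJ)\ge\gamma^2\operatorname{Tr}(PJPJ)=\gamma^2\|PJP\|_F^2\ge\gamma^2(\ell-r).$$

The lemma follows with $c_\delta=\gamma^{-2}$. ∎

*Proof of Proposition 3.5.* Put $K:=\max\{1,2/\delta\}$ and $\eta:=\delta/(9c_{\delta/3})$. Choose $\varepsilon>0$ so small that $\kappa:=2L\varepsilon/\sqrt\eta<1$ and

$$K\Big(\varepsilon+\frac{B+1}{\log(1/\kappa)}\Big)\le\eta.\tag{D.1}$$

Finally take $n_0\ge K/\eta$ sufficiently large.

Apply Proposition 3.2 to each $x_i$. Generate the labels $W_i$ independently given $(x_1,\dots,x_p)$, with $W_i$ depending only on $x_i$. For $d\ge n_0$ we have $I(x_i;W_i)\le\delta d/3$. Let $\nu_i$ be the conditional law of $x_i$ given $W_i$ alone, and let $C_i$ be its covariance. Put

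$$\tau_{ij}:=\frac1d\operatorname{Tr}(C_iJC_jJ)\in[0,K].$$

This is a function of $(W_i,W_j)$.

For $i\ne j$, let $P_{ij}$ be the joint law of $(x_i,W_i)$ and $(x_j,W_j)$, and let $Q_{ij}$ be the product of these two marginals. By the construction of the labels, $D(P_{ij}\|Q_{ij})=I(x_i;x_j)$. Consider the event

$$\mathcal E_{ij}:=\big\{\tau_{ij}\ge\eta,\ \operatorname{dist}(x_i^\top Jx_j,A_{ij})\le\varepsilon\sqrt d\big\}.$$

Under $Q_{ij}$ and given the two labels, the vectors are independent with $K$-stable laws. Since $\sqrt e<2$, the ceiling (4) and a union bound over $A_{ij}$ give $Q_{ij}(\mathcal E_{ij})\le\kappa$ for $d\ge n_0$. By change of measure,

$$P_{ij}(\mathcal E_{ij})\le\frac{I(x_i;x_j)+1}{\log(1/\kappa)}.$$

The two hypotheses and (D.1) now give $\operatorname{avg}_{i\ne j}\mathbb P(\tau_{ij}\ge\eta)\le\eta/K$. Hence $\operatorname{avg}_{i\ne j}\mathbb E\tau_{ij}\le2\eta$. With $\bar C:=\operatorname{avg}_iC_i$,

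$$\mathbb E\operatorname{Tr}(\bar CJ\bar CJ)=\frac d{p^2}\sum_{i,j}\mathbb E\tau_{ij}\le d\Big(2\eta+\frac Kp\Big)\le3\eta d.$$

Apply Lemma D.1 with $\delta/3$ to each realization of the labels, and take expectations. Since $H(x_i)=I(x_i;W_i)+\mathbb EH(\nu_i)$,

$$\operatorname*{avg}_iH(x_i)\le\frac{\delta d}3+r\log2+\frac{\delta d}3+3\eta c_{\delta/3}\,d=r\log2+\delta d.\qquad∎$$

## E The counting proof

*Proof of Theorem 3.6.* Fix $\beta\in(0,1)$. Let $\varepsilon_1$ be the tolerance from Proposition 3.5 with accuracy $\beta$, information bound $B=\beta^{-2}$ and list size $L$. Put $\varepsilon:=\beta\varepsilon_1/2$. Let $\mathcal F$ be the family to be counted, assumed nonempty, and let $X$ be uniform on $\mathcal F$.

**Exposure.** For $T\subset[n]$ with $|T|=k$ and for $i\notin T$, define the exposed data $\mathcal G_T$ and a vector $x_i$ as follows.

- In case (i), $\mathcal G_T$ consists of the rows indexed by $T$, and $x_i$ is row $i$. Here $d=n$, $J=I_n$ and $r_k=0$.
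- In case (ii), $\mathcal G_T$ consists of the rows and columns indexed by $T$, and $x_i=\big((X_{il})_{l\notin T},(X_{li})_{l\notin T}\big)$. Here $d=2(n-k)$, $J=\operatorname{diag}(I_{n-k},-I_{n-k})$ and $r_k=n-k$.

In both cases $(\mathcal G_T,x_i)$ carries the same information as $\mathcal G_{T\cup\{i\}}$. For distinct $i,j\notin T$, entry $(i,j)$ of the matrix in the theorem equals $x_i^\top Jx_j$ plus a function of $\mathcal G_T$. Given $\mathcal G_T$, that function only translates the set $A_{ij}$.

**Telescoping.** Let $E_k$ be the average of $H(\mathcal G_T)$ over sets of size $k$, and put $h_k:=E_{k+1}-E_k$. The chain rule gives

$$\log|\mathcal F|=\sum_{k=0}^{n-1}h_k,\qquad h_k=\operatorname*{avg}_{T,i}H(x_i\mid\mathcal G_T)\in[0,2n].$$

For $k\le n-2$ it also gives

$$\operatorname*{avg}_{T,\,i\ne j}I(x_i;x_j\mid\mathcal G_T)=2E_{k+1}-E_{k+2}-E_k=h_k-h_{k+1}.$$

These differences are nonnegative and sum to at most $2n$. Call $k$ good if $k\le(1-\beta)n$ and $h_k-h_{k+1}\le1/\beta$. For large $n$, at most $3\beta n$ indices in $\{0,\dots,n-1\}$ are not good.

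**A good step.** Fix a good $k$. Draw $T$ uniformly, reveal $\mathcal G_T$, and consider the conditional law of the $p=n-k$ vectors $x_i$. Both $p$ and $d$ are at least $\beta n$. We check the two hypotheses of Proposition 3.5.

The average pairwise information has expectation at most $1/\beta$. By Markov's inequality, it exceeds $B$ with probability at most $\beta$.

A uniform ordered pair outside a uniform $T$ is a uniform ordered pair of distinct indices. It therefore misses its list by more than $\varepsilon\sqrt n$ with probability at most $\varepsilon n^2/(n(n-1))\le\beta\varepsilon_1$. Also $\varepsilon\sqrt n\le\varepsilon_1\sqrt d$. By Markov's inequality, the second hypothesis fails with probability at most $\beta$.

Outside an event of probability $2\beta$, the average conditional entropy is thus at most $r_k\log2+2\beta n$. On that event it is at most $2n$. Hence $h_k\le r_k\log2+6\beta n$.

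**Summation.** The indices that are not good contribute at most $6\beta n^2$, so

$$\log|\mathcal F|\le\log2\sum_{k=0}^{n-1}r_k+12\beta n^2.$$

The sum is $0$ in case (i) and $n(n+1)/2$ in case (ii). Taking $\beta$ small in terms of $\delta$ proves the theorem. ∎

*Proof of Corollary 3.7.* For Hadamard and normal matrices, take $A_{ij}=\{0\}$. The $2^{n(n+1)/2}$ symmetric sign matrices are normal, which gives the matching lower bound.

For a strongly regular graph with parameters $(n,k,\lambda,\mu)$, put $X_{ij}=1$ on edges and $X_{ij}=-1$ elsewhere. The off-diagonal entries of $XX^\top$ lie in $\{n-4k+4\lambda,\ n-4k+4\mu\}$. Apply Theorem 3.6(i) with $L=2$ and sum over the at most $n^3$ parameter choices. ∎

## F Recovery from a mask

*Proof of Proposition 3.8.* Let $X'=X+\Delta$ be Hadamard, where $\Delta$ has $s\ge1$ nonzero entries, of which $s_a$ lie in row $a$. Each nonzero entry satisfies $\Delta_{ab}=-2X_{ab}$. Subtracting $XX^\top=nI_n$ from $X'X'^\top=nI_n$, and then multiplying on the right by $X'$, gives

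$$X\Delta^\top=-\Delta X'^\top,\qquad\Delta=-\frac1nX\Delta^\top X'.\tag{F.1}$$

The second identity bounds every entry of $\Delta$ by $2s/n$, so $s\ge n$. The first shows that row $a$ of $X\Delta^\top$ has squared norm $4ns_a$.

Put $q:=s/n^2\le q_0$ and $\theta:=q^{1/16}$. Call row $a$ light if $s_a\le q^{1/3}n$, and heavy otherwise. We give a short description of $X'$ relative to $X$. All constants $c_1,c_2,\dots$ are absolute.

**Estimating the light rows.** Take independent masks $S,S'$ with retention $\theta$. By (1),

$$\widehat\Delta:=\theta^{-1}S\odot\Delta=\Delta+E,\qquad\widehat\Delta':=\theta^{-1}S'\odot\Delta=\Delta+E'.$$

The entries of $E$ and $E'$ are independent, centered, bounded by $2/\theta$, and zero off the support of $\Delta$. The entries of $X+\widehat\Delta'$ are also bounded by $2/\theta$. Substitute the zero-filled matrices into (F.1) to form

$$\widetilde\Delta:=-\frac1nX\widehat\Delta^\top(X+\widehat\Delta').$$

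The error is $\Delta-\widetilde\Delta=U+V$, where

$$U:=\frac1nXE^\top(X+\widehat\Delta'),\qquad V:=\frac1nX\Delta^\top E'.$$

A sum of independent centered variables bounded by numbers $b_i$ has fourth moment at most $3(\sum_ib_i^2)^2$. Given $S'$, the entry $U_{ab}$ is such a sum, with $s$ terms bounded by $4/(\theta^2n)$. The entry $V_{ab}$ is such a sum with $\sum_ib_i^2\le16s_a/(\theta^2n)$, by the row norm computed above. Therefore

$$\mathbb EU_{ab}^4\le3\Big(\frac{16q}{\theta^4}\Big)^2,\qquad\mathbb EV_{ab}^4\le3\Big(\frac{16s_a}{\theta^2n}\Big)^2.$$

Guess $X'_{ab}$ by the sign of $(X+\widetilde\Delta)_{ab}$, with a fixed rule at zero. A wrong guess requires $|U_{ab}|\ge1/2$ or $|V_{ab}|\ge1/2$. By Markov's inequality, the expected number of wrong guesses in light rows is at most

$$c_1\Big(\frac{n^2q^2}{\theta^8}+\sum_{a\text{ light}}\frac{s_a^2}{\theta^4n}\Big)\le c_1s\big(q^{1/2}+q^{1/12}\big)\le2c_1\theta s.$$

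The supports of $\widehat\Delta$ and $\widehat\Delta'$ each have expected size $\theta s$. For some realization of the masks, these two supports and the set of wrong guesses in light rows therefore have total size at most $t:=c_2\theta s$. For small $q_0$ we have $t\le n^2$. The number of choices for the three sets is then at most

$$(en^2/t)^{3t}\le\exp\big(c_3\,s\,q^{1/17}\big).$$

Together with $X$, $s$ and the set of heavy indices, they determine all light rows of $X'$.

**Describing the heavy rows.** There are $k\le k_0:=q^{2/3}n$ heavy rows. Their index set can be chosen in at most $(n+1)^{k_0}$ ways. Each heavy row of $X'$ lies in the orthogonal complement of the light rows, which has dimension $k$. A vector in this subspace is determined by $k$ suitable coordinates, so the subspace contains at most $2^k$ sign vectors.

Since $s\ge n$, we have $k_0\ge n^{1/3}$. The heavy rows thus contribute a factor of at most

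$$(n+1)^{k_0}2^{k_0^2}\le e^{c_4k_0^2}=\exp\big(c_4\,s\,q^{1/3}\big).$$

Multiplying the two counts proves the proposition. ∎

*Proof of Theorem 3.9.* Fix $0<\delta<-\log(1-\rho)$, and choose $q_1\in(0,q_0]$ with $c_0q_1^{1/17}\le\delta$. For $s\le q_1n^2$, Proposition 3.8 gives $N_s\le e^{\delta s}$. For $s>q_1n^2$ and large $n$, Corollary 3.7 gives $N_s\le e^{\delta q_1n^2}\le e^{\delta s}$.

A matrix at distance $s$ from $X$ agrees with all retained entries with probability $(1-\rho)^s$. The failure probability is therefore at most

$$\sum_{s\ge n}\big(e^\delta(1-\rho)\big)^s=\frac{\big(e^\delta(1-\rho)\big)^n}{1-e^\delta(1-\rho)}.$$

Since $\delta$ is arbitrary, this gives the upper bound, uniformly in $X$. For the lower bound, the first row is entirely missing with probability $(1-\rho)^n$. In that event, negating it gives a second Hadamard completion. ∎

## G Limitations

Theorem 3.4 is proved by compactness, so we give no rate for the $o(n^2)$ terms. We do not reach the conjectured bound $2^{O(n\log n)}$, and nothing here bears on the existence of Hadamard matrices. For normal matrices we determine the leading exponent but not the structure of a typical member of the family. Theorem 3.9 treats fixed retention and independent deletions. Finding the completion in polynomial time at small retention is left open.
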